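# Quantile regression on unobserved covariates in first-price auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Gimenes and Guerre (2022), private values follow a linear quantile regression on $D$ auction covariates, and so do the equilibrium bids. This paper asks what can be learned when the bidders see these covariates and the econometrician sees none of them. If the covariates are independent, three bids per auction identify their number, their distributions and all the slope functions, under a sign condition and a no-tie condition. This holds for every $D$, including $D=\infty$. If they are dependent and their support has a corner, three bids still identify $D$ and the span of the slopes. The joint distribution then obeys a sharp threshold: for $D\ge3$ and almost all cubic-spline bid slopes, the model is identified if and only if there are at least $D$ bidders. With no condition on the shape of the support, $2D+1$ bidders suffice within a generic class of slopes, and $2D$ may not.

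*JEL*: C14, C57, D44

*Keywords*: First-price auction; unobserved heterogeneity; quantile regression; latent factors; order statistics; nonparametric identification.

## 1 Introduction

The identification argument of Guerre, Perrigne and Vuong (2000) requires the econometrician to see everything that the bidders commonly know about the good. A large literature, surveyed by Haile and Kitamura (2019), relaxes this requirement. Li, Perrigne and Vuong (2000) and Krasnokutskaya (2011) recover one separable common component from two bids by deconvolution. Krasnokutskaya (2012) allows for two components, one additive and one multiplicative, and finds that the second one matters in highway procurement. Hu, McAdams and Shum (2013), D'Haultfœuille and Février (2015) and Luo, Sang and Xiao (2022) drop separability, using three bids and a scalar latent variable. Kitamura and Laage (2018) consider finitely many auction types. A timber tract or a road contract may however have many unrecorded characteristics, each affecting strong and weak bidders in its own way.

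Gimenes and Guerre (2022, hereafter GG) model such effects for *observed* characteristics with a linear quantile regression. Their key observation is that the equilibrium maps a value quantile regression into a bid quantile regression. They close by suggesting the measurement-error method of Wei and Carroll (2009) for unobserved heterogeneity. Now their stability property only requires the *bidders* to observe the covariates. It is therefore natural to remove the covariates from the data altogether, with no proxy or instrument, and to ask how many bids per auction are needed to recover the model.

The answer depends on what is assumed about the $D$ latent covariates.

| Latent covariates | Identified object | Number of bids | Theorem |
|---|---|---|---|
| Independent, $D\le\infty$ | whole model | $3$ | 2 |
| Dependent, support with a corner | $D$ and span of the slopes | $3$ | 4 |
| Same, generic slopes | whole model | $\max(3,D)$ | 5 |
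| Any compact support, generic slopes | whole model | $2D+1$ | 6 |

First, under independence the number of bids does not grow with the dimension. No completeness condition is used, the covariates can be discrete or continuous, and the proof gives a simple estimator. Second, independence cannot be dropped for free. With piecewise polynomial slopes, fewer than $D$ bids *never* identify the distribution of the covariates under the corner condition, even when the slopes are known. Third, the bound $2D+1$ is attained. To my knowledge, these are the first identification results for auctions with continuous unobserved heterogeneity of arbitrary dimension whose effects on values are unknown functions.

Several ingredients come from elsewhere. The use of moving supports follows D'Haultfœuille and Février (2015), and reading a linear mixture from the geometry of its support is familiar in bounded component analysis (Cruces, 2010). Independent factors can outnumber the measurements in Bonhomme and Robin (2010), but their loadings are known and their number is bounded in terms of the number of measurements. The lower bound $D$ adapts a dimension count from the theory of holonomic functions (Bernstein, 1972; Lipshitz, 1988; Zeilberger, 1990). Splitting the observations into two blocks and a remainder is standard, see Hu and Schennach (2008), Allman, Matias and Rhodes (2009) and, for panel quantile regression, Arellano and Bonhomme (2016). With continuous latent variables that method assumes injectivity, which is derived here for generic slopes. Vandermeulen and Scott (2019) prove that a mixture of $D+1$ distributions needs $2D+1$ observations per group in the worst case. Theorem 6 extends their count from $D+1$ types to a $D$-dimensional continuum, and adapts their counterexample.

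Section 2 sets up the model, Section 3 states the results and Section 4 lists what remains open. Proofs are in the Appendices.

## 2 First-price auction and latent quantile specification

### 2.1 Private-value and bid quantile regressions

There are $I\ge2$ symmetric risk-neutral bidders and no binding reserve price. The bidders observe a vector $Z=(Z_1,\dots,Z_D)'$, and their private values are

$$
V_i=V(A_i|Z),\qquad V(\alpha|z)=\gamma_0(\alpha)+\sum_{j=1}^Dz_j\gamma_j(\alpha),\tag{2.1}
$$

where the ranks $A_i$ are iid uniform on $[0,1]$ and independent of $Z$. The econometrician observes $I$ and the bids, but knows neither $Z$ nor $D$. A superscript $(k)$ denotes a $k$-th derivative, taken with respect to $\alpha$ for quantile functions.

When $V(\cdot|z)$ is continuously differentiable with a positive derivative, Proposition 1 of GG gives the equilibrium bids $B_i=B(A_i|Z)$, where

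$$
B(\alpha|z)=\beta_0(\alpha)+\sum_{j=1}^Dz_j\beta_j(\alpha),\qquad
\beta_j(\alpha)=(I-1)\int_0^1t^{I-2}\gamma_j(\alpha t)\,dt,\tag{2.2}
$$

together with the inverse formula

$$
\gamma_j(\alpha)=\beta_j(\alpha)+\frac{\alpha\beta_j^{(1)}(\alpha)}{I-1}.\tag{2.3}
$$

Write $\beta=(\beta_1,\dots,\beta_D)'$ and $\gamma=(\gamma_1,\dots,\gamma_D)'$ for the slopes, and $G(\cdot|z)$ for the conditional bid cdf. For a function $\psi$, let $P_z\psi=\int_0^1\psi(B(a|z))\,da$.

A *structure* consists of $D$, the functions $\gamma_j$ and the distribution of $Z$. It is *identified* in a class if every member of the class that generates the same distribution of $(B_1,\dots,B_I)$ gives the same distribution to the random function $V(\cdot|Z)$. The latter distribution is what counterfactuals depend on, and it is unaffected by an affine change of coordinates for $Z$.

### 2.2 Order statistics and moments of the covariates

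Let $D$ be finite and let $A_{(1)}<\dots<A_{(D)}$ be the order statistics of $D$ uniform draws. For a polynomial $h$ in $D$ variables, define the polynomials in $z$

$$
\begin{aligned}
Kh(z)&=\mathbb E\,h\big(B(A_{(1)}|z),\dots,B(A_{(D)}|z)\big),\\
Th(z)&=\mathbb E\,h\big(z'\beta(A_{(1)}),\dots,z'\beta(A_{(D)})\big).
\end{aligned}
$$

The map $T$ sends the finite-dimensional space of homogeneous polynomials of degree $n$ into itself. Let $\Delta_n(\beta)$ be its determinant on that space.

For $h$ homogeneous, $Kh$ equals $Th$ plus terms of lower degree. If no $\Delta_n(\beta)$ vanishes, $K$ is therefore a bijection of the space of all polynomials. When $I\ge D$, the order statistics $B_{(1)}<\dots<B_{(D)}$ of $B_1,\dots,B_D$ then satisfy

$$
\mathbb E\big[(K^{-1}p)(B_{(1)},\dots,B_{(D)})\,\big|\,Z\big]=p(Z)\quad\text{for every polynomial }p.\tag{2.4}
$$

Given the functions $\beta_j$, $D$ bids thus provide an unbiased estimator of each moment of $Z$.

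## 3 Main results

### 3.1 Main assumptions

Assumption A is maintained throughout. Each result says which of the others it uses.

**Assumption A.** *The support $\mathcal Z$ of $Z$ is compact, the $\gamma_j$ belong to $C^1[0,1]$, and $V^{(1)}(\alpha|z)>0$ on $[0,1]\times\mathcal Z$. If $D=\infty$, then $\mathcal Z\subset[0,1]^{\mathbb N}$ with the product topology and $\sum_j\|\gamma_j\|_{C^1}<\infty$.*

**Assumption F.** *$1\le D\le\infty$ and the $Z_j$ are independent. The support of each $Z_j$ is a subset of $[0,1]$ containing $0$ and $1$. For $j\ge1$, $\beta_j(0)$ and $\beta_j(1)$ are positive, and the ratios $r_j=\beta_j(1)/\beta_j(0)$ are distinct.*

**Assumption S.** *$D$ is finite and $\gamma_1,\dots,\gamma_D$ are linearly independent. There are $z^*\in\mathcal Z$, $\kappa>0$ and a nonempty open cone $\mathcal K\subset\mathbb R^D$ such that:*

*(i) $B(1|z^*)-B(1|z)\ge\kappa\|z-z^*\|$ on $\mathcal Z$;*

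*(ii) within distance $\kappa$ of $z^*$, $Z$ has a density which is at most $1/\kappa$, and at least $\kappa$ on $z^*+\mathcal K$.*

**Assumption R.** *$D$ is finite and $\Delta_n(\beta)\ne0$ for all $n\ge1$.*

In Assumption F, the interval $[0,1]$ is a normalization. The sign condition holds when every bidder values every characteristic, that is $\gamma_j>0$. The ratio $r_j$ compares what the strongest and the weakest bidder offer for characteristic $j$. Some no-tie condition is needed, since two covariates with the same slope only enter through their sum.

Assumption S holds for linearly independent slopes with all $\beta_j(1)\neq0$ when $Z$ has a density bounded away from zero and infinity on $[0,1]^D$. This is the covariate assumption of GG's sieve extension.

Assumption R depends only on the slopes, and is unchanged if they are replaced by another basis of their span. It is generic.

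**Proposition 1.** *Let $D$ be finite.*

*(i) There is an infinitely differentiable $\gamma^*$ such that, for every continuous $\gamma$, the slopes $\gamma+t\gamma^*$ satisfy Assumption R for all but countably many real $t$. The slopes satisfying Assumption R form a dense $G_\delta$ subset of $C^s[0,1]^D$ for each integer $s\ge1$.*

*(ii) Let $\mathcal S$ be the space of cubic splines on a partition of $[0,1]$ into at least $4D$ equal intervals. Assumption R holds for Lebesgue-almost every $\beta\in\mathcal S^D$.*

*(iii) It holds if $D=1$ and $\beta_1\ge0$ is not identically zero. It also holds in the location-scale case where $D=2$, $\beta_1=1$ and $\beta_2$ is strictly increasing.*

### 3.2 Independent covariates

Bidder labels are arbitrary, so $B_1,B_2,B_3$ are three bids picked at random in an auction. For $c>0$, let $H(c)$ be the upper end of the support of $B_1-cB_2$, and define the event

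$$
\mathcal E(c,\epsilon)=\{B_1-cB_2>H(c)-\epsilon\}.
$$

**Theorem 2.** *Let $I\ge3$. In the class of structures satisfying Assumption F, the distribution of $(B_1,B_2,B_3)$ determines $D\le\infty$, the intercept $\gamma_0$ and, up to a common relabeling, the slopes $\gamma_j$ and the distributions of the $Z_j$. More precisely, set $Q_c=\beta_0+\sum_{j:r_j>c}\beta_j$.*

*(i) The ratios $r_j$ are the kinks of the convex function*

$$
H(c)=\beta_0(1)-c\beta_0(0)+\sum_{j\ge1}\beta_j(0)(r_j-c)_+ .\tag{3.1}
$$

*(ii) If $c$ is not a kink, the distribution of $B_3$ given $\mathcal E(c,\epsilon)$ converges, as $\epsilon\downarrow0$, to the one with quantile function $Q_c$. Moreover $\beta_0=\lim_{c\to\infty}Q_c$ and $\beta_k=\lim_{c\uparrow r_k}Q_c-\lim_{c\downarrow r_k}Q_c$.*

*(iii) The distribution of $(B_2-Q_{r_k}(0))/\beta_k(0)$ given $\mathcal E(r_k,\epsilon)$ converges to a limit $\pi_k$. The distribution of $Z_k$ is proportional to $w_k(t)\,\pi_k(dt)$, where*

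$$
w_k(t)=\big(Q_{r_k}^{(1)}(0)+t\beta_k^{(1)}(0)\big)\big(Q_{r_k}^{(1)}(1)+t\beta_k^{(1)}(1)\big).
$$

Two bids serve as a selection device and the third one as a measurement. For $B_1-cB_2$ to be nearly maximal, bidder 1 must be strong and bidder 2 weak. The good must also have every characteristic with $r_j>c$ and none of the others. Lowering $c$ switches the characteristics on one at a time. At $c=r_k$, characteristic $k$ is left free while all the others are pinned down, which reveals its distribution.

**Estimation.** Part (ii) has a direct sample counterpart. Given $L$ iid auctions, keep the $k_L$ auctions with the largest $B_{1\ell}-cB_{2\ell}$, and let $\widehat Q_c$ be the empirical quantile function of their third bids.

**Proposition 3.** *Suppose that $I\ge3$, that Assumption F holds with finite $D$, and that $c$ is not a kink. Suppose also that $\mathbb P(Z_j\le t)$ and $\mathbb P(Z_j\ge1-t)$ are at least $\kappa t$ for some $\kappa>0$, all $j$ and all $t\in[0,1]$. If $k_L\asymp L^{2/(D+4)}$, then*

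$$
\sup_{\alpha\in[0,1]}\big|\widehat Q_c(\alpha)-Q_c(\alpha)\big|=O_{\mathbb P}\big(L^{-1/(D+4)}\big).
$$

**Omitted variables.** Observed covariates $X$ can be added by replacing $\gamma_0(\alpha)$ with $(1,X')\gamma_X(\alpha)$. If Assumptions A and F hold given $X$, Theorem 2 identifies $(1,X')\gamma_X(\cdot)$, hence $\gamma_X$ in the absence of collinearity. The distribution of each $Z_j$ may depend freely on $X$ and $I$, as long as the endpoints of its support do not. GG's slopes are then identified, without instruments, in the presence of any number of omitted covariates correlated with the included ones.

### 3.3 Dependent covariates

**Theorem 4.** *Let $I\ge3$. Two structures that satisfy Assumption S and generate the same distribution of $(B_1,B_2,B_3)$ have the same dimension $D$ and the same affine space $\{V(\cdot|z):z\in\mathbb R^D\}$.*

Here one very high bid confines $Z$ to a small neighborhood of $z^*$. The covariance of two other bids reveals the tangent space of the model at $z^*$, and a linear model is determined by one point and its tangent space there. What is left is the distribution of $Z$.

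**Theorem 5.** *Consider the class of structures satisfying Assumption S, of any finite dimension.*

*(i) A member that satisfies Assumption R is identified in this class if $I\ge\max(3,D)$.*

*(ii) A member whose $\beta_0,\dots,\beta_D$ are piecewise polynomial is not identified if $I<D$. There is a continuum of distributions for $Z$ that generate the same bid distribution with the same functions $\gamma_j$.*

*In particular, let $D\ge3$ and let $\mathcal S$ be as in Proposition 1. For almost every $\beta\in\mathcal S^D$, a member with these bid slopes and with $\beta_0\in\mathcal S$ is identified if and only if $I\ge D$.*

The competing structures in (i) need not satisfy Assumption R. Part (ii) covers all polynomial private-value slopes, since (2.2) preserves polynomials. It does not follow from counting the arguments of the two densities, because an injective linear map can send functions of $D$ variables to functions of fewer variables. The proof produces a differential operator in $z$ that annihilates the conditional distribution of the bids.

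### 3.4 Arbitrary covariate distributions

The last result lets $Z$ have any compactly supported distribution.

**Theorem 6.** *Consider a structure satisfying Assumption R.*

*(i) If $I\ge2D+2$, it is identified among all models in which the bids are conditionally iid, whether they are quantile regressions or not.*

*(ii) If $I\ge2D+1$, it is identified among the structures of dimension at most $D$ that satisfy Assumption R.*

*(iii) For every $D\ge1$, neither bound can be lowered.*

In (i), the identified object is the distribution of the conditional bid distribution, which gives that of $V(\cdot|Z)$ by (2.3).

## 4 Final remarks

The stability of quantile regression under equilibrium bidding makes it a workable model of multidimensional unobserved heterogeneity. Three bids recover any number of independent characteristics, while dependent ones call for one bid each. The auction enters only through (2.2) and (2.3). The results therefore extend to a known CRRA utility $t^\nu$, $0<\nu\le1$, for which GG show that $I-1$ is replaced by $(I-1)/\nu$ in these formulas.

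Some questions are not settled here. I do not know whether two bids suffice in Theorem 2, whether Assumption R can be removed at the cost of a few more bids, or whether the rate in Proposition 3 is optimal. The lower bound $I\ge D$ is proved only for piecewise polynomial slopes. Finally, Theorems 2, 4 and 5(i) rely on extreme bids, so that applications would have to deal with outliers and binding reserve prices.

## Appendix A - Proofs of the three-bid results

In all the Appendices, $C$ is a finite positive constant that may change between occurrences. By (2.2), $\|\beta_j\|_{C^1}\le\|\gamma_j\|_{C^1}$, and $B^{(1)}$ is continuous and positive on the compact set $[0,1]\times\mathcal Z$. The conditional bid density $1/B^{(1)}(G(b|z)|z)$ thus lies in $[1/C,C]$ on its support.

### A.1 Proof of Theorem 2

**Step 1: the conditioning event.** For now, define $H(c)$ by (3.1), and set

$$
W_c=\sum_{j\ge1}\beta_j(0)\,|r_j-c|\,\big|Z_j-\mathbb I(r_j>c)\big| .
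$$

Since $\beta_j(1)-c\beta_j(0)=\beta_j(0)(r_j-c)$,

$$
H(c)-(B_1-cB_2)=W_c+\big[B(1|Z)-B_1\big]+c\big[B_2-B(0|Z)\big].\tag{A.1}
$$

The three terms on the right are nonnegative. Given $Z$, the two brackets are independent. Their densities converge at the origin to $1/B^{(1)}(1|Z)$ and $1/B^{(1)}(0|Z)$, uniformly in $Z$. Integrating over a triangle gives

$$
\mathbb P\big(\mathcal E(c,\epsilon)\,\big|\,Z\big)=(1+o(1))\frac{(\epsilon-W_c)_+^2}{2c\,B^{(1)}(0|Z)B^{(1)}(1|Z)}\tag{A.2}
$$

as $\epsilon\downarrow0$, with a $o(1)$ term uniform in $Z$.

By independence, $\mathcal Z$ is the product of the marginal supports. It therefore contains the point $z(c)=(\mathbb I(r_j>c))_{j\ge1}$. As $W_c$ is a continuous function of $Z$ that vanishes at $z(c)$, we have $\mathbb P(W_c<\epsilon)>0$. Hence $\mathbb P(\mathcal E(c,\epsilon))>0$ for all $\epsilon>0$, and (3.1) is the upper end of the support of $B_1-cB_2$.

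By dominated convergence, the derivative of $H$ jumps by $\sum_{j:r_j=c}\beta_j(0)$ at $c$. This proves (i), and $D$ is the number of kinks.

**Step 2: the slopes.** If $W_c<\epsilon$, then

$$
\sum_{j:r_j\ne c}\big|Z_j-\mathbb I(r_j>c)\big|\,\|\beta_j\|_{C^1}
\le\delta(\epsilon):=\sum_{j:r_j\ne c}\min\Big(1,\frac{\epsilon}{\beta_j(0)|r_j-c|}\Big)\|\beta_j\|_{C^1},\tag{A.3}
$$

and $\delta(\epsilon)\to0$ by dominated convergence.

If $c$ is not a kink, (A.1) and (A.3) give $|B_3-Q_c(A_3)|\le\delta(\epsilon)$ on $\mathcal E(c,\epsilon)$. The rank $A_3$ is independent of this event, and $Q_c=B(\cdot|z(c))$ is continuous and increasing. This proves the convergence in (ii).

The formulas for $\beta_0$ and $\beta_k$ follow from summability of the $\|\beta_j\|_{C^1}$ and distinctness of the ratios. There are at most countably many kinks, so the limits can be taken along other values of $c$. Then (2.3) gives the $\gamma_j$.

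**Step 3: the distributions.** Let $c=r_k$. If $W_c<\epsilon$, (A.3) gives

$$
\big\|B(\cdot|Z)-Q_c-Z_k\beta_k\big\|_{C^1}\le\delta(\epsilon).\tag{A.4}
$$

For $t$ in the support of $Z_k$, $Q_c+t\beta_k$ equals $B(\cdot|z)$ for some $z\in\mathcal Z$, so that $w_k(t)\in[1/C,C]$. Thus (A.2) becomes

$$
\mathbb P\big(\mathcal E(c,\epsilon)\,\big|\,Z\big)=(1+o(1))\frac{(\epsilon-W_c)_+^2}{2c\,w_k(Z_k)} .
$$

By (A.1) and (A.4), $|B_2-Q_c(0)-Z_k\beta_k(0)|\le\delta(\epsilon)+\epsilon/c$ on $\mathcal E(c,\epsilon)$.

The variable $W_c$ does not involve $Z_k$ and is therefore independent of it. The factor $\mathbb E(\epsilon-W_c)_+^2$ then cancels in conditional expectations. For bounded continuous $\psi$ this gives

$$
\mathbb E\Big[\psi\Big(\frac{B_2-Q_c(0)}{\beta_k(0)}\Big)\,\Big|\,\mathcal E(c,\epsilon)\Big]\longrightarrow\frac{\mathbb E[\psi(Z_k)/w_k(Z_k)]}{\mathbb E[1/w_k(Z_k)]}.
$$

This is (iii), and $w_k$ is known from Step 2. $\square$

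### A.2 Proof of Proposition 3

By (A.2) and independence, for small $\epsilon$,

$$
\mathbb P(\mathcal E(c,\epsilon))\ge\epsilon^2\,\mathbb P(W_c<\epsilon/2)/C\ge\epsilon^{D+2}/C.
$$

Take $\epsilon=M(k_L/L)^{1/(D+2)}$ with $M$ large. The number of auctions in $\mathcal E(c,\epsilon)$ is binomial with mean at least $2k_L$. By Chebyshev's inequality, all the selected auctions belong to this event with probability tending to one.

Since $D$ is finite, $\delta(\epsilon)\le C\epsilon$. The selected auctions then satisfy $|B_{3\ell}-Q_c(A_{3\ell})|\le C\epsilon$, and this bound carries over to order statistics. Selection is independent of the $A_{3\ell}$, so the selected ranks are iid uniform. Their empirical quantile function is uniformly within $O_{\mathbb P}(k_L^{-1/2})$ of the identity. As $Q_c$ is Lipschitz, the total error is $O_{\mathbb P}(\epsilon+k_L^{-1/2})=O_{\mathbb P}(L^{-1/(D+4)})$. $\square$

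### A.3 Proof of Theorem 4

The upper end of the support of $B_1$ is $\bar b=B(1|z^*)$. Let $\mathcal E_\epsilon=\{B_1>\bar b-\epsilon\}$ and $W=(Z-z^*)/\epsilon$.

**Step 1: localization.** For small $\epsilon$, $\mathbb P(\mathcal E_\epsilon|Z)$ lies between $1/C$ and $C$ times

$$
(\epsilon-\bar b+B(1|Z))_+=\epsilon\,(1+\beta(1)'W)_+ .
$$

Assumption S(i) gives $\|W\|\le1/\kappa$ on $\mathcal E_\epsilon$. Fix a ball inside $\mathcal K$ on which $1+\beta(1)'w\ge1/2$. By Assumption S(ii) and Bayes' rule, the density of $W$ given $\mathcal E_\epsilon$ is at least $1/C$ on this ball. Hence the eigenvalues of $\Sigma_\epsilon=\operatorname{Var}(W|\mathcal E_\epsilon)$ stay in $[1/C,C]$.

It also follows that the distribution of $B_2$ given $\mathcal E_\epsilon$ converges to $G(\cdot|z^*)$. This identifies $Q=B(\cdot|z^*)$.

**Step 2: the tangent space.** For $\alpha\in(0,1)$, the Implicit Function Theorem applied to $B(a|z)=Q(\alpha)$ gives

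$$
G(Q(\alpha)|z)=\alpha-\frac{\beta(\alpha)'(z-z^*)}{Q^{(1)}(\alpha)}+o(\|z-z^*\|).
$$

The three bids are independent given $Z$. For $\alpha_1,\alpha_2\in(0,1)$, we obtain

$$
\begin{aligned}
&\frac{Q^{(1)}(\alpha_1)Q^{(1)}(\alpha_2)}{\epsilon^2}\operatorname{Cov}\Big(\mathbb I\big(B_2\le Q(\alpha_1)\big),\mathbb I\big(B_3\le Q(\alpha_2)\big)\,\Big|\,\mathcal E_\epsilon\Big)\\
&\qquad=\beta(\alpha_1)'\Sigma_\epsilon\,\beta(\alpha_2)+o(1).
\end{aligned}
$$

The left side is the same for both structures. Mark the second one with a tilde, and take $\epsilon\downarrow0$ along a sequence for which $\Sigma_\epsilon$ and $\widetilde\Sigma_\epsilon$ converge. The limits are positive definite and satisfy

$$
\beta(\alpha_1)'\Sigma\,\beta(\alpha_2)=\widetilde\beta(\alpha_1)'\widetilde\Sigma\,\widetilde\beta(\alpha_2)\quad\text{for all }\alpha_1,\alpha_2\in(0,1).
$$

The $\beta_j$ are linearly independent by (2.3), so the vectors $\Sigma\beta(\alpha_2)$ span $\mathbb R^D$. As $\alpha_2$ varies, the left side therefore spans the same space of functions of $\alpha_1$ as $\beta_1,\dots,\beta_D$. The same holds for the right side and $\widetilde\beta$. The two structures thus share the affine space $Q+\operatorname{span}(\beta_1,\dots,\beta_D)$, and (2.3) concludes. $\square$

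## Appendix B - The rank condition

The work consists in finding one family of slopes for which no $\Delta_n$ vanishes. The definition of $\Delta_n(\beta)$ makes sense for any bounded measurable $\beta$.

**Lemma B.1.** *Let $\varphi\ge0$ be bounded with a positive integral, and vanish outside an interval $U$ of length $\delta$. Suppose that $U+j\delta\subset[0,1]$ and $\beta_j=\varphi(\cdot-j\delta)$ for $j=1,\dots,D$. Then $\Delta_n(\beta)\ne0$ for all $n\ge1$.*

**Proof.** *Step 1: block structure.* Write a monomial of degree $n$ as $h(b)=b_{i_1}^{m_1}\cdots b_{i_r}^{m_r}$, with $i_1<\dots<i_r$ and all $m_s\ge1$. The intervals $U+j\delta$ are ordered and do not overlap, so that

$$
Th(z)=\sum_{j_1\le\dots\le j_r}z_{j_1}^{m_1}\cdots z_{j_r}^{m_r}\;\mathbb E\prod_{s=1}^r\beta_{j_s}(A_{(i_s)})^{m_s}.
$$

Terms with a tie among the $j_s$ involve fewer than $r$ variables. Hence $T$ is block triangular, with one diagonal block for each $(m_1,\dots,m_r)$. The entries of this block are indexed by the strictly increasing $r$-tuples $i$ and $j$. They equal $(Sp_i)(\delta j)$, where

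$$
(Sp)(x)=\int_{\mathbb R^r}p(x+t)\prod_{s=1}^r\varphi(t_s)^{m_s}\,dt
$$

and $p_i$ is the polynomial that gives the density of $(A_{(i_1)},\dots,A_{(i_r)})$ on the ordered simplex. With $a_0=0$, $a_{r+1}=1$, $i_0=0$ and $i_{r+1}=D+1$,

$$
p_i(a)=D!\prod_{s=0}^r\frac{(a_{s+1}-a_s)^{\,i_{s+1}-i_s-1}}{(i_{s+1}-i_s-1)!}.
$$

*Step 2: each block is invertible.* Let $\Pi$ be the space of polynomials of degree at most $D-r$ in $r$ variables. Three facts give the result.

- The exponents in $p_i$ run over all $(r+1)$-tuples of nonnegative integers with sum $D-r$. Up to constants, the $p_i$ are therefore the Bernstein basis of $\Pi$.
- The map $S$ is a bijection of $\Pi$, because $Sp$ is a positive multiple of $p$ plus terms of lower degree.
- Evaluation at the points $\delta j$ is a bijection from $\Pi$ to $\mathbb R^{\binom Dr}$. Indeed, in the affine coordinates $y_s=j_s-j_{s-1}-1$ with $j_0=0$, these points are the nonnegative integer vectors with $\sum_sy_s\le D-r$. For $k$ in this set, the polynomial $\prod_s\binom{y_s}{k_s}$ belongs to $\Pi$, equals $1$ at $y=k$, and vanishes at the other points unless $y\ge k$ coordinatewise. The evaluation matrix of these polynomials is thus unitriangular. $\square$

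**Proof of Proposition 1.** (i) Take $\beta^*$ as in Lemma B.1 with an infinitely differentiable $\varphi$, and define $\gamma^*$ by (2.3). The function $t\mapsto\Delta_n(\beta+t\beta^*)$ is a polynomial. Since $\Delta_n$ is homogeneous in $\beta$, its leading coefficient is $\Delta_n(\beta^*)\ne0$. Each $n$ thus excludes finitely many $t$, which also gives density. Each $\Delta_n$ is continuous for the supremum norm, which gives the $G_\delta$ property.

(ii) A cubic B-spline is nonnegative and supported on four intervals of the partition, so $\mathcal S^D$ contains a family as in Lemma B.1. Each $\Delta_n$ is then a nonzero polynomial on the finite-dimensional space $\mathcal S^D$, and its zero set is Lebesgue-null.

(iii) For $D=1$, $\Delta_n=\int_0^1\beta_1^n>0$. In the location-scale case, $T$ maps $b_1^k(b_2-b_1)^{n-k}$ to

$$
z_1^kz_2^{n-k}\,\mathbb E\big[(\beta_2(A_{(2)})-\beta_2(A_{(1)}))^{n-k}\big]
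$$

plus terms of lower degree in $z_1$. This is a triangular system with a positive diagonal. $\square$

## Appendix C - Proofs of the threshold results

### C.1 Proof of Theorem 5

**Proof of (i).** By Theorem 4, the random bid quantile function of an observationally equivalent structure can be written as $B(\cdot|\widetilde Z)$, with the true $\beta_0,\dots,\beta_D$ and a bounded random vector $\widetilde Z$ of $\mathbb R^D$. This function is increasing, so (2.4) applies to $\widetilde Z$ as well as to $Z$. The two bounded vectors have the same moments, hence the same distribution.

**Proof of (ii).** Let $0=e_0<\dots<e_J=1$ be such that all the $\beta_j$ are polynomials of degree at most $m$ on each $[e_{l-1},e_l]$. On each piece, $q(a,z)=B^{(1)}(a|z)$ is a polynomial in $(a,z)$ of total degree at most $m$. By Assumption S(ii), there is an open ball $O\subset\mathcal Z$ on which the density of $Z$ is at least $\kappa$. Below, $z$ ranges over $O$, so that $q>0$, and the functions $\psi,\psi_i$ are infinitely differentiable. The constants $C$ do not depend on the integer $N\ge1$.

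*Step 1: one bid.* Let $\mathcal L_N$ be the following list of at most $CN$ functions of $(z,\psi)$:

$$
\frac{\psi^{(k)}(B(e_l|z))}{q(e_l,z)^{2N}},\quad0\le k<N,\ 0\le l\le J,
$$

$$
\int_{e_{l-1}}^{e_l}\frac{a^k\,\psi(B(a|z))}{q(a,z)^{2N}}\,da,\quad0\le k\le3mN,\ 1\le l\le J.
$$

We claim that, for a multi-index $\nu$ with $|\nu|\le N$, $\partial_z^\nu P_z\psi$ is a combination of elements of $\mathcal L_N$ whose coefficients are polynomials in $z$ of degree at most $3mN$ and do not depend on $\psi$.

Start from

$$
\partial_z^\nu P_z\psi=\int_0^1\psi^{(|\nu|)}(B(a|z))\,p_0(a)\,da,\qquad p_0=\prod_{j=1}^D\beta_j^{\nu_j}.
$$

On each piece, integration by parts gives, for $t<|\nu|$,

$$
\int\psi^{(|\nu|-t)}(B)\frac{p_t}{q^{2t}}\,da=\Big[\psi^{(|\nu|-t-1)}(B)\frac{p_t}{q^{2t+1}}\Big]+\int\psi^{(|\nu|-t-1)}(B)\frac{p_{t+1}}{q^{2t+2}}\,da,
$$

where $p_{t+1}=(2t+1)p_t\,\partial_aq-q\,\partial_ap_t$. By induction, $p_t$ is a polynomial in $(a,z)$ of degree at most $m(N+t)$. Apply this identity $|\nu|$ times and put every term over the denominator $q^{2N}$. The numerators have degree at most $m(N+t)+m(2N-2t)\le3mN$, which proves the claim.

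*Step 2: counting dimensions.* For multi-indices with $|\mu|,|\nu|\le N$, consider the functions

$$
(z,\psi_1,\dots,\psi_I)\longmapsto z^\mu\,\partial_z^\nu\prod_{i=1}^IP_z\psi_i .\tag{C.1}
$$

By Step 1 and the Leibniz rule, they all belong to the real linear span of the functions $z^\rho\prod_i\lambda_i(z,\psi_i)$, with $\lambda_i\in\mathcal L_N$ and $|\rho|\le(3mI+1)N$. This span has dimension at most $CN^{D+I}$.

There are $\binom{N+D}{D}^2\ge N^{2D}/(D!)^2$ pairs $(\mu,\nu)$. Since $I<D$, the functions (C.1) are linearly dependent for large $N$. There is therefore an operator $\Lambda=\sum c_{\mu\nu}z^\mu\partial_z^\nu$, with constants $c_{\mu\nu}$ not all zero, such that

$$
\Lambda\prod_{i=1}^IP_z\psi_i=0\quad\text{on }O,\text{ for all }\psi_1,\dots,\psi_I.
$$

*Step 3: the perturbation.* The coefficients of $\Lambda$ are polynomials that are not all zero, so $\Lambda$ is a nonzero operator on $O$, and so is its formal adjoint $\Lambda^*$. Choose $\phi\in C_c^\infty(O)$ such that $\sigma=\Lambda^*\phi$ is not identically zero. Integration by parts gives

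$$
\int\sigma(z)\prod_{i=1}^IP_z\psi_i\,dz=0\quad\text{for all }\psi_1,\dots,\psi_I.
$$

Taking all $\psi_i=1$ shows that $\int\sigma=0$. For small $|t|$, adding $t\sigma(z)\,dz$ to the distribution of $Z$ gives a probability distribution with the same support. Assumptions A and S still hold, the latter with a smaller $\kappa$. All the expectations $\mathbb E\prod_i\psi_i(B_i)$ are unchanged, and so is the distribution of the bids. Since $z\mapsto V(\cdot|z)$ is injective, different values of $t$ give different distributions to $V(\cdot|Z)$.

The last statement of the theorem follows from (i), (ii) and Proposition 1(ii). $\square$

### C.2 Proof of Theorem 6

Let $\widetilde P$ be a random probability measure such that $I$ conditionally iid draws from $\widetilde P$ are distributed as the bids. Almost surely, it is carried by a fixed compact interval $\mathcal B$ containing the bids.

For a polynomial $p$, let $Up$ be the conditional expectation, given $\widetilde P$, of $K^{-1}p$ evaluated at the order statistics of $D$ draws. Applying (2.4) to two disjoint blocks of $D$ bids gives, for polynomials $p_1,p_2$ and continuous $\psi_1,\psi_2$,

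$$
\mathbb E\big[Up_1\cdot Up_2\cdot\widetilde P\psi_1\cdot\widetilde P\psi_2\big]=\mathbb E\big[p_1(Z)p_2(Z)\,P_Z\psi_1\,P_Z\psi_2\big].\tag{C.2}
$$

This holds if $I\ge2D+2$, and also if $I=2D+1$ and $\psi_2=1$. Polynomials are dense in $L^2(Z)$, the space of square-integrable functions of $Z$. Taking $\psi_1=\psi_2=1$ shows that $U$ extends to a linear isometry on $L^2(Z)$, with $U1=1$.

For a continuous $\psi$, write $u(z)=P_z\psi$ and $\widetilde u=\widetilde P\psi$. It is enough to prove that

$$
U(up)=\widetilde u\cdot Up\quad\text{for every polynomial }p.\tag{C.3}
$$

Indeed, $u$ and $\widetilde u$ are bounded, so (C.3) extends to all $p\in L^2(Z)$. Iterating gives $U(u_1\cdots u_k)=\widetilde u_1\cdots\widetilde u_k$. The inner product with $U1=1$ then yields

$$
\mathbb E\prod_{i=1}^k\widetilde P\psi_i=\mathbb E\prod_{i=1}^kP_Z\psi_i\quad\text{for every }k.
$$

By the Stone–Weierstrass theorem on the compact space of probability measures on $\mathcal B$, $\widetilde P$ and $P_Z$ have the same distribution.

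**Proof of (i).** By (C.2), $\mathbb E(\widetilde u\cdot Up-Up_2)^2=\mathbb E(u(Z)p(Z)-p_2(Z))^2$. Letting $p_2\to up$ in $L^2(Z)$ gives (C.3).

**Proof of (ii).** Now $\widetilde P$ comes from a structure with a covariate $\widetilde Z$ of dimension $\widetilde D\le D$. The range of $U$ is closed. It contains the conditional expectation given $\widetilde Z$ of every polynomial in the order statistics of $D$ draws, because $K$ is a bijection. By uniform approximation and symmetrization, it contains that of every continuous function of $D$ draws.

By (2.4) for the second structure, the range thus contains all polynomials in $\widetilde Z$, so it is $L^2(\widetilde Z)$. By (C.2), $\widetilde u\cdot Up-U(up)$ is orthogonal to this range, which proves (C.3).

**Proof of (iii).** *Step 1: two mixtures.* For $s\in[0,1]$ and $\theta>0$, let $Y_s$ be the quantile function of the cdf

$$
(1-s)\frac{1-e^{-\theta y}}{1-e^{-\theta}}+s\,\frac{e^{\theta y}-1}{e^\theta-1},\qquad y\in[0,1].
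$$

Set $\mathsf B_s=(e^{\tau Y_s}-1)/\tau$, with $\mathsf B_s=Y_s$ when $\tau=0$. The distribution with quantile function $\mathsf B_s$ is affine in $s$, so its $I$-fold product is a polynomial in $s$ of degree at most $I$.

Give probability $2^{1-N}\binom Nj$ to the auction type $s=j/N$. Do so for the even $j\in\{0,\dots,N\}$ in a first mixture, and for the odd $j$ in a second one. An $N$-th finite difference annihilates polynomials of degree less than $N$. The two mixtures, which have no type in common, therefore generate the same distribution of $I$ bids whenever $I<N$.

For $N=2D+1$, both mixtures have $D+1$ types. For $N=2D+2$, the odd one does. It remains to choose $(\theta,\tau)$ such that all types are equilibrium bid distributions and the mixtures with $D+1$ types satisfy Assumption R.

*Step 2: the assumptions.* A mixture with types $s_0<\dots<s_D$ has the form (2.2), with $\beta_0=\mathsf B_{s_0}$, $\beta_k=\mathsf B_{s_k}-\mathsf B_{s_{k-1}}$ and $Z_k=\mathbb I(s\ge s_k)$.

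For $\tau=0$ and $\theta\to\infty$, $Y_s(\alpha)$ converges boundedly to $\mathbb I(\alpha>1-s)$ for almost every $\alpha$. The slopes then converge to the indicators of $D$ adjacent intervals of length $2/N$. After reversing their order, Lemma B.1 shows that each $\Delta_n$ has a nonzero limit.

The cdf above is analytic in $(y,\theta)$, with a positive derivative in $y$ on $[0,1]$. Hence $Y_s$ is analytic in $(\alpha,\theta)$ on a neighborhood of $[0,1]\times(0,\infty)$, and $\Delta_n$ is analytic in $\theta$ for $\tau=0$. We can thus fix a $\theta$ at which none of the countably many determinants vanishes.

For this $\theta$, each $\Delta_n$ is an entire function of $\tau$ that is nonzero at $\tau=0$. Assumption R then holds for all but countably many $\tau$. Choose such a $\tau$ large enough that

$$
\mathsf B_s^{(2)}=e^{\tau Y_s}\big(Y_s^{(2)}+\tau(Y_s^{(1)})^2\big)>0
$$

for all the types. The value quantile function given by (2.3) has derivative $(I\mathsf B_s^{(1)}+\alpha\mathsf B_s^{(2)})/(I-1)>0$, so Assumption A holds for every $I\ge2$.

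The choice $N=2D+1$ shows that (ii) fails for $I\le2D$, and $N=2D+2$ shows that (i) fails for $I\le2D+1$. $\square$

## References

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Arellano, M. and S. Bonhomme (2016). Nonlinear panel data estimation via quantile regressions. *Econometrics Journal* 19.

Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications* 6.

Bonhomme, S. and J.-M. Robin (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Review of Economic Studies* 77.

Cruces, S. (2010). Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter. *IEEE Transactions on Signal Processing* 58.

D'Haultfœuille, X. and P. Février (2015). Identification of mixture models using support variations. *Journal of Econometrics* 189.

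Gimenes, N. and E. Guerre (2022). Quantile regression methods for first-price auctions. *Journal of Econometrics* 226. arXiv:1909.05542.

Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica* 68.

Haile, P. A. and Y. Kitamura (2019). Unobserved heterogeneity in auctions. *Econometrics Journal* 22.

Hu, Y., D. McAdams and M. Shum (2013). Identification of first-price auctions with non-separable unobserved heterogeneity. *Journal of Econometrics* 174.

Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Kitamura, Y. and L. Laage (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Krasnokutskaya, E. (2011). Identification and estimation of auction models with unobserved heterogeneity. *Review of Economic Studies* 78.

Krasnokutskaya, E. (2012). Identification and estimation of auction model with two-dimensional unobserved heterogeneity. *International Economic Review* 53.

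Li, T., I. Perrigne and Q. Vuong (2000). Conditionally independent private information in OCS wildcat auctions. *Journal of Econometrics* 98.

Lipshitz, L. (1988). The diagonal of a D-finite power series is D-finite. *Journal of Algebra* 113.

Luo, Y., P. Sang and R. Xiao (2022). Order statistics approaches to unobserved heterogeneity in auctions. arXiv:2210.03547.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47. arXiv:1607.00071.

Wei, Y. and R. J. Carroll (2009). Quantile regression with measurement error. *Journal of the American Statistical Association* 104.

Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics* 32.
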